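# Change-point detection for graph signals when some edges are wrong: sparsity without eigengaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral change-point detectors for graph signals assume that the mean is sparse in the Fourier basis of an exactly known graph. We ask how much of this sparsity remains when $m$ edges are wrong. One edge can scatter an eigenvector over the whole spectrum, and classical perturbation bounds need eigenvalue gaps. We prove that, on average over frequencies, no gap is needed. Cut the spectrum of the available Laplacian into $N\ge2$ bands in any way. Each true eigenvector can then be assigned two bands so that the energy outside them, summed over *all* eigenvectors, is at most $4m(N-2)$. This holds for every graph size and all weights. Hence $K$ coefficients capture all but $O(m/K)$ of an average eigenvector. This order is optimal, and it extends to normal shift operators. We derive a detector that needs neither $m$ nor the wrong edges. On $p$ nodes, the minimax energy for detecting a jump at a given time, in one random frequency, is of order $\log(ep/m)+\sqrt{m\log(ep/m)}$.

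## 1 Introduction

When a signal lives on the nodes of a network, the network can help to segment it. De la Concha, Vayatis and Kalogeratos (2021) apply the Graph Fourier Transform (GFT) to a stream of graph signals and select a few active frequencies along with the change-points. They assume that the noise is graph stationary and that the mean is sparse in the GFT basis, at arbitrary frequencies. Of the shift operator they require only that it be known, fixed, normal, and free of repeated eigenvalues.

We ask whether this approach survives *a few wrong edges*. There is reason to doubt it. Distinct eigenvalues can be arbitrarily close, and on a bounded-degree graph with $p$ nodes their mean spacing is $O(1/p)$. A single edge is a perturbation of order one.

The bounds of Davis and Kahan (1970) and the expansions of Ceci and Barbarossa (2020) divide by eigenvalue gaps. Stability theorems for graph filters concern smooth frequency responses, which do not isolate single frequencies (Levie et al., 2019; Gama et al., 2020; Kenlay et al., 2021). The closest setting is that of Ghosh and Rajwade (2024). They recover GFT-sparse signals from compressive measurements by searching for the few wrong edges.

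The closest tools come from numerical linear algebra. The change of eigenbasis under a low-rank update is a Cauchy-like matrix (Gu and Eisenstat, 1995). Beckermann and Townsend (2017) bound the singular values of such matrices between *separated* spectral sets, in terms of a cross-ratio. Those bounds can be summed over an evenly spaced spectrum, but in a general spectrum the cross-ratios are unbounded. The obstruction is real. We give a graph on which one edge sends half the energy of almost every eigenvector to the opposite side of the spectrum.

Our main result is that allowing each eigenvector a second band removes this obstruction for every spectrum. To our knowledge, it gives the first sharp sparse-approximation bound for a perturbed eigenbasis that depends only on the rank of the perturbation. We then determine the statistical price of the wrong edges. For a change in one frequency, $O(\log p)$ wrong edges cost only a constant factor, and the graph remains useful as long as $m=o(p)$.

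Sec. 2 fixes notation, and Sec. 3 describes the model and the detector. Sec. 4 states the theorems. Sec. 5 shows on explicit graphs that the main bound cannot be strengthened. All proofs are in Appendix A.

## 2 Basic concepts and notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. For a disc or interval $D$, the set $2D$ has the same centre and twice the radius.

There are two graph shift operators (GSOs) on the same $p$ nodes. The **true** GSO $S$ has eigenvalues $\theta_i$ and orthonormal eigenvectors $u_i$, the columns of $U$. The **working** GSO $S'$ has *distinct* eigenvalues $\theta'_j$ and orthonormal eigenvectors $v_j$, the columns of $V$. Both are real symmetric unless we say "normal". Throughout,
$$\operatorname{rank}(S-S')\le m,\qquad 1\le m\le p,\qquad w_{ij}:=|u_i^*v_j|^2 .$$
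Adding, deleting or reweighting $k$ edges gives rank at most $k$ for the Laplacian, $2k$ for the adjacency matrix, and $4k$ for the normalized Laplacian.

**Definition 1.** The **$K$-term error** of a signal $x$ in the working basis is
$$\operatorname{tail}_K(x)=\min_{|W|\le K}\sum_{j\notin W}|v_j^*x|^2 .$$

**Definition 2.** Order $\theta'_1<\dots<\theta'_p$. A **band partition** $B_1,\dots,B_N$ splits $\{1,\dots,p\}$ into successive runs of indices. The **$K$-partition** has $N_K=\lceil p/K\rceil$ bands, all of size $K$ except possibly the last.

**Definition 3.** A centred signal is **stationary** with respect to $S$ if its covariance is $U\operatorname{diag}(P)U^\top$. The vector $P$ is its power spectral density (PSD).

The rank enters our upper bounds only through the next two properties. Both are degree-one variants of the rational-function argument of Beckermann and Townsend (2017, Theorem 2.1). We prove them directly.

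**Property 1.** Let $x_0\in\mathbb R$, $\eta>0$ and $\alpha(x)=\arctan((x-x_0)/\eta)$. Then
$$\sum_{i,j}w_{ij}\sin^2\!\big(\alpha(\theta_i)-\alpha(\theta'_j)\big)\le m .$$

**Property 2.** Let $S,S'$ be normal and let $D$ be a closed disc of positive radius. Then
$$\sum_{\theta_i\in D,\ \theta'_j\notin 2D}w_{ij}\le \frac{4m}{3}.$$
The same holds with the roles of $S$ and $S'$ exchanged.

## 3 Change-point detection on a misspecified graph

### 3.1 Problem formulation

We observe $y_t=\mu_t+\xi_t\in\mathbb R^p$ for $t=1,\dots,T$. The mean is constant on each segment $(\tau_{l-1},\tau_l]$, where $0=\tau_0<\dots<\tau_d=T$ are fixed and unknown. For $1\le l<d$, put
$$f_l=\mu_{\tau_l+1}-\mu_{\tau_l},\qquad \Delta_l=\min(\tau_l-\tau_{l-1},\,\tau_{l+1}-\tau_l).$$
An interval *straddles* $\tau_l$ if it contains $\tau_l$ and $\tau_l+1$. Our assumptions are these.

1. The $\xi_t$ are i.i.d. centred Gaussian, independent of the means, and stationary with respect to $S$. Their PSD is unknown and bounded by a known $\sigma^2$.
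2. Each jump $f_l$ is a combination of at most $s$ true eigenvectors.
3. Each jump is random, has a fixed norm, and satisfies $\mathbb E[f_lf_l^\top]\preceq \kappa\|f_l\|^2I/p$ for some $\kappa\ge1$.
4. The operator $S'$ is known, while $S$, $m$, $s$ and $\kappa$ are not.

Hypothesis 3 holds when the active frequencies are drawn uniformly from any set of at least $p/\kappa$ frequencies, with arbitrary fixed amplitudes and independent random signs. The first experiment of de la Concha et al. (2021) also draws the changed frequencies at random. Sparsity cannot survive without some averaging (Scenario I in Sec. 5). The two graphs themselves are arbitrary.

### 3.2 Selecting bands instead of frequencies

***Band-based detector.*** The detector searches over unions of working bands, at every dyadic band size. The noise is no longer uncorrelated in the working basis. We therefore estimate energy by the inner product of two independent contrasts, in the spirit of Chen and Qin (2010). Intervals are then kept shortest first, as in Baranowski et al. (2019).

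> **Algorithm 1**
>
> **Input:** the stream, $V$, $\sigma$, a level $\delta\in(0,1)$, and a family $\mathcal J$ of intervals $(t-2h,t+2h]\subset(0,T]$. One may take all of them, so that $|\mathcal J|\le T^2$.
>
> 1. For each interval in $\mathcal J$, compute
> $$X=\frac{V^\top}{\sigma\sqrt{2h}}\sum_{k=1}^{h}(y_{t+k}-y_{t+1-k}),\qquad X'=\frac{V^\top}{\sigma\sqrt{2h}}\sum_{k=h+1}^{2h}(y_{t+k}-y_{t+1-k}).$$
> 2. For $K=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, give each band $B$ of the $K$-partition the score $\sum_{j\in B}X_jX'_j$.
> 3. Flag the interval if, for some $K$ and $1\le r\le N_K$, the sum of the $r$ largest scores exceeds
> $$q_{K,r}=\sqrt{2rKx_{K,r}}+x_{K,r},\qquad x_{K,r}=2r\log(2N_K)+\log(|\mathcal J|/\delta).$$
> 4. Visit the flagged intervals by increasing length. Keep each one that is disjoint from those already kept.
>
> **Output:** the kept intervals and their midpoints $t$.

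After the GFT and cumulative sums, each interval costs $O(p\log p)$ operations.

## 4 Gap-free perturbation approach

The first theorem explains why a few bands are enough.

**Theorem 1 (two bands).** *Fix any band partition with $N\ge2$ bands. There is a map $x\mapsto W(x)$ from $\mathbb R$ to unions of at most two bands such that*
$$\sum_{i=1}^p\ \sum_{j\notin W(\theta_i)}w_{ij}\ \le\ 4m(N-2).\tag{1}$$
*The map depends only on the partition and on the spectrum of $S'$.*

The total energy of the eigenvectors is $p$. The bound (1) involves neither $p$, nor the size of the errors, nor any gap.

**Corollary 1.**

*(a) Sparsity survives. For every $K\ge1$,*
$$\frac1p\sum_i\operatorname{tail}_K(u_i)\le\frac{9m}{K}.$$

*(b) The $\ell_1$ norm stays small:*
$$\frac1p\sum_i\|V^\top u_i\|_1\le\sqrt m\,\big(1+3\lceil\log_2(p/m)\rceil\big).$$

*(c) Stationarity survives. For each partition into $N\ge2$ bands, $S'$ determines at most $7N$ blocks $B_b\times B_{b'}$ with the following property. For every PSD $P$, some matrix $\bar\Sigma$ supported on these blocks satisfies*
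$$\|V^\top U\operatorname{diag}(P)U^\top V-\bar\Sigma\|_F^2\le24\,m(N-2)\,\|P\|_\infty^2 .$$

Part (b) controls the quantity that a Lasso-based detector penalizes. Part (c) requires no smoothness of the PSD.

For comparison, the classical argument starts from $\sum w_{ij}(\theta_i-\theta'_j)^2=\|S-S'\|_F^2$. Take $m$ disjoint wrong unit edges and a spectrum evenly spaced at scale $1/p$. This identity bounds the average in (a) by $Cmp/K^2$, so it needs $K\gg\sqrt{mp}$. Corollary 1 needs only $K\gg m$, for every spectrum.

De la Concha et al. (2021) allow normal GSOs, whose spectra are complex. A different argument gives (a) in that generality.

**Theorem 2.** *If $S$ and $S'$ are normal, then $\frac1p\sum_i\operatorname{tail}_K(u_i)\le192\,m/K$ for every $K\ge1$.*

We now return to symmetric operators and to the stream.

**Theorem 3.** *Assume Hypotheses 1–4, and set*
$$M=\min\{16\kappa m/\delta,\ p\},\qquad \Lambda=4s\log(4p/M)+\log(|\mathcal J|/\delta).$$

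*(i) With probability at least $1-\delta$, every flagged interval straddles a change-point.*

*(ii) Suppose that $(\tau_l-2h,\tau_l+2h]\in\mathcal J$, that $2h\le\Delta_l$, and that*
$$h\|f_l\|^2\ge32\,\sigma^2\big(\sqrt{8sM\Lambda}+\Lambda\big).\tag{2}$$
*Then this interval is flagged with probability at least $1-\delta$.*

*(iii) If moreover $6h\le\Delta_l$, then with probability at least $1-2\delta$ exactly one kept interval straddles $\tau_l$, it straddles no other change-point, and its midpoint is within $2h$ of $\tau_l$.*

To assess (2), consider the simplest instance. The noise is $\mathcal N(0,\sigma^2I)$, which is stationary on every graph, and $T=4h$. We test $\mu\equiv0$ against a mean equal to $-f/2$ up to time $T/2$ and to $f/2$ afterwards. The jump $f$ has $s$ uniformly drawn true frequencies, with equal amplitudes and independent random signs. Put $\rho^2=T\|f\|^2/(4\sigma^2)$.

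Apply Theorem 3 with one interval, $\kappa=1$ and $\delta=1/5$. The two error probabilities sum to at most $2/5$ as soon as
$$\rho^2\ \ge\ C\,s\left(\log\frac{ep}{m}+\sqrt{m\log\frac{ep}{m}}\right).\tag{3}$$

Call $\rho$ *undetectable* over a family of true GSOs if every test has error sum at least $1/2$ for some member of the family. The test may know $S'$, $m$, $s$ and $\rho$.

**Theorem 4.** *Let $p=mn$ with $n\ge2$.*

*(a) Let $s=1$ and $m\ge4$. There is a family of unweighted trees of maximum degree 3, one of which is the working graph, that differ only in the placement of $m-1$ edges among $m$ fixed nodes. Over their Laplacians, $\rho$ is undetectable whenever*
$$\rho^2\le\max\Big\{\log p,\ \sqrt{\tfrac m8\log(1+\tfrac n4)}\Big\}.$$

*(b) Let $n\ge4s^2$, $\Lambda_0=\log(1+n/(4s^2))$ and $\rho^2\le s\max\{\Lambda_0,\sqrt{2m\Lambda_0}\}$. For some $S'$, $\rho$ is undetectable over the symmetric $S$ with $\operatorname{rank}(S-S')\le m$.*

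Thus (3) is the minimax rate for $s=1$, already on trees. For errors of rank $m$, it is the minimax rate for all $s\le\frac12(p/m)^{1/2-\epsilon}$, up to constants depending on $\epsilon>0$.

For $s=1$, the classical thresholds are $\log p$ when the sparsifying basis is known and $\sqrt p$ for an unstructured jump (Baraud, 2002). The rate (3) has the first order exactly when $m=O(\log p)$. It is negligible against the second exactly when $m=o(p)$.

## 5 Worked scenarios

The following examples are exact computations, not simulations.

*Scenario I: averaging is necessary.* Let the working graph be the path $1,2,\dots,p$, with the Laplacian as GSO. In the true graph, replace the edge $\{1,2\}$ by $\{1,3\}$. Then $u=(e_1-e_2)/\sqrt2$ is a true eigenvector. The entries of each $v_j$ are bounded by $\sqrt{2/p}$, so $\operatorname{tail}_K(u)\ge1-4K/p$.

*Scenario II: the second band is necessary.* Let $p\ge5$ be odd. Let $S'$ be the adjacency matrix of the path with weight $\beta^t$ on the edge $\{t,t+1\}$, and obtain $S$ by deleting the last edge. This is a graded version of the dimerized chain of Su et al. (1979).

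**Proposition 1.** *As $\beta\to\infty$, each of $p-3$ true eigenvectors has energy tending to $1/2$ on the positive working eigenvalues, and to $1/2$ on the negative ones.*

So with one band per eigenvector, the loss can be of order $p$ even for $m=N=2$.

*Scenario III: the order $m/K$ is attained.* A *comb* consists of $m$ paths on $n$ nodes, whose first nodes are joined by a further path, the spine. Let $S'$ be its Laplacian. Let $S$ be the Laplacian after the spine is rewired to visit the same $m$ nodes in another order.

**Proposition 2.** *There is an absolute $c>0$ such that, for all $m\ge3$ and $n\ge12$, some order gives*
$$\frac1p\sum_i\operatorname{tail}_K(u_i)\ge\frac{cm}K\quad\text{for all }m\le K\le cp,\qquad\frac1p\sum_i\|V^\top u_i\|_1\ge c\sqrt m\log n .$$

Parts (a) and (b) of Corollary 1 are therefore sharp up to constants, even for two isomorphic trees.

## 6 Conclusion

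Individual graph Fourier modes are unstable, but spectral sparsity is stable on average. With $m$ wrong edges, a typical frequency spreads over two bands of $O(m)$ working frequencies, whatever the spectrum. Scanning such bands attains the minimax rate for testing a jump at a given time.

Some points remain open. For growing $s$, our lower bound uses general low-rank errors, and a search over edges might do better when the errors are edge edits. The detector uses a bound on the PSD and does not exploit quiet frequencies. We also do not claim that the dependence of (2) on $\delta$ or $|\mathcal J|$ is optimal.

## A Proofs of Theorems 1–4 and Propositions 1–2

### A.1 Perturbation bounds

***Proof of Property 1.*** Let $z=x_0+\mathrm i\eta$. The Cayley transform
$$I+2\mathrm i\eta(S-z)^{-1}=(S-\bar z)(S-z)^{-1}$$
is unitary, and so is that of $S'$. Hence $\Gamma=\eta[(S-z)^{-1}-(S'-z)^{-1}]$ has norm at most 1. By the resolvent identity it has rank at most $m$, so $\|\Gamma\|_F^2\le m$. Finally,
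$$|u_i^\top\Gamma v_j|^2=w_{ij}\,\frac{\eta^2(\theta_i-\theta'_j)^2}{|\theta_i-z|^2\,|\theta'_j-z|^2}=w_{ij}\sin^2\!\big(\alpha(\theta_i)-\alpha(\theta'_j)\big).$$
Sum over $i$ and $j$. ∎

***Proof of Property 2.*** After a shift, $D$ has centre 0 and radius $r$. Let $O=(u_i^*v_j)$, restricted to $\theta_i\in D$ and $\theta'_j\notin2D$. Let $\Theta,\Theta'$ be the corresponding diagonal matrices of eigenvalues.

The matrix $\Theta O-O\Theta'$ is a submatrix of $U^*(S-S')V$, so it has rank at most $m$. Let $\Pi$ be the orthogonal projection onto its range. Then
$$2r\|(I-\Pi)O\|_F\le\|(I-\Pi)O\Theta'\|_F=\|(I-\Pi)\Theta O\|_F\le r\|O\|_F .$$
Since $\|O\|\le1$, we also have $\|\Pi O\|_F^2\le m$. Thus $\|O\|_F^2\le m+\|O\|_F^2/4$. The argument is symmetric in $S$ and $S'$. ∎

***Proof of Theorem 1.*** We apply Property 1 once per inner band, with $z$ at the apex of the equilateral triangle built on that band. This choice was suggested by the hyperbolic construction of weak ε-nets in Chazelle et al. (1995).

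Place a cut midway between each pair of neighbouring bands. For $2\le b\le N-1$, let $c_b$ and $\ell_b$ be the centre and length of the interval between the two cuts around $B_b$. Given $x\in\mathbb R$, each such $b$ strikes out some bands:

- if $|x-c_b|\ge\frac32\ell_b$, it strikes out $B_b$;
- if $0\le x-c_b<\frac32\ell_b$, it strikes out $B_1,\dots,B_{b-1}$;
- if $-\frac32\ell_b<x-c_b<0$, it strikes out $B_{b+1},\dots,B_N$.

Let $W(x)$ be the union of the bands that are never struck out. Three bands with indices $b_1<b_2<b_3$ cannot all survive, because $b_2$ strikes out one of them. So $W(x)$ consists of at most two bands.

Fix $b$, and take $x_0=c_b$ and $\eta=\frac{\sqrt3}2\ell_b$ in Property 1. Then
$$\alpha(c_b\pm\tfrac12\ell_b)=\pm30^\circ,\qquad\alpha(c_b\pm\tfrac32\ell_b)=\pm60^\circ .$$
Let $y$ be a working eigenvalue in a band that $b$ strikes out for $x$.

- In the first case, $60^\circ\le|\alpha(x)|<90^\circ$ and $|\alpha(y)|<30^\circ$.
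- In the second case, $0\le\alpha(x)<60^\circ$ and $-90^\circ<\alpha(y)<-30^\circ$.
- The third case mirrors the second.

In every case $30^\circ\le|\alpha(x)-\alpha(y)|\le150^\circ$, so the squared sine is at least $1/4$. By Property 1, the pairs $(i,j)$ such that $b$ strikes out $j$ for $x=\theta_i$ have total weight at most $4m$. Sum over the $N-2$ values of $b$. ∎

For later use, let $\bar u_i$ be the projection of $u_i$ onto $\operatorname{span}\{v_j:j\in W(\theta_i)\}$. Let $\bar U$ have columns $\bar u_i$, and put $R=U-\bar U$. When $N=1$, take $W(x)=B_1$, so that $R=0$. For the $K$-partition, Theorem 1 gives
$$\|R\|_F^2\le4mp/K.\tag{4}$$

***Proof of Corollary 1.*** (a) The claim is trivial for $K<9$. Otherwise apply (4) with band size $\lfloor K/2\rfloor\ge4K/9$.

(b) Let $\bar w_k$ be the average over $i$ of the $k$-th largest of $w_{i1},\dots,w_{ip}$. By concavity, the left side of (b) is at most $\sum_k\sqrt{\bar w_k}$. By Cauchy–Schwarz, the terms $k\le m$ contribute at most $\sqrt m$. By Cauchy–Schwarz and (a), each range $K<k\le2K$ contributes at most $\sqrt{K\cdot9m/K}=3\sqrt m$. Take $K=m,2m,4m,\dots$

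(c) The rule of each $b$ is constant on four intervals of $x$. So $W(x)$ takes at most $3(N-2)+1$ values. The sets $W(x)\times W(x)$ therefore involve at most $N$ diagonal and $6N$ off-diagonal blocks. The matrix $\bar\Sigma=V^\top\bar U\operatorname{diag}(P)\bar U^\top V$ is supported on them.

Let $\Pi_b$ project onto $\operatorname{span}\{v_j:j\in B_b\}$. For any $a\in\mathbb R^p$,
$$\|\bar Ua\|^2=\sum_b\Big\|\Pi_b\sum_{i:\,B_b\subset W(\theta_i)}a_iu_i\Big\|^2\le\sum_b\ \sum_{i:\,B_b\subset W(\theta_i)}a_i^2\le2\|a\|^2 .$$
Now write
$$U\operatorname{diag}(P)U^\top-\bar U\operatorname{diag}(P)\bar U^\top=R\operatorname{diag}(P)U^\top+\bar U\operatorname{diag}(P)R^\top .$$
Its Frobenius norm is at most $(1+\sqrt2)\|P\|_\infty\|R\|_F$. Conclude with (1) and $4(1+\sqrt2)^2<24$. ∎

***Proof of Theorem 2.*** The claim is trivial for $K<72$. Otherwise put $k=\lfloor K/36\rfloor\ge\max(2,K/72)$. We use quorum clustering (Carmi et al., 2005; Har-Peled and Kumar, 2014).

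At step $b$, choose a smallest closed disc $D_b$ containing at least $k$ of the remaining working eigenvalues, and remove $k$ of those that it contains. Stop when fewer than $k$ remain. There are at most $p/k$ steps. Each radius $r_b$ is positive, because the eigenvalues are distinct.

For each $i$, let $b$ be the first step with $\theta_i\in2D_b$. Let $W_i$ index the working eigenvalues in $4D_b$ that were present at the start of step $b$. If there is no such step, let $W_i$ index the fewer than $k$ eigenvalues left at the end.

The disc $4D_b$ is covered by 36 squares of side $4r_b/3$, each contained in a disc of radius less than $r_b$. By minimality of $D_b$, each square holds fewer than $k$ of the eigenvalues present at step $b$. Hence $|W_i|\le36k\le K$.

If $j\notin W_i$, then for some step $b$ one of the following holds:
$$\theta'_j\in D_b\ \text{ and }\ \theta_i\notin2D_b,\qquad\text{or}\qquad\theta_i\in2D_b\ \text{ and }\ \theta'_j\notin4D_b .$$
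Property 2, used twice per step, bounds the total weight of these pairs by $\frac{8m}3\cdot\frac pk\le192\,mp/K$. ∎

### A.2 The detector

**Lemma 1.** *Let $Z,Z'$ be independent centred Gaussian vectors of dimension at most $k$, with covariances $\preceq I$. Each of $\pm\langle Z,Z'\rangle$ exceeds $\sqrt{2kx}+x$ with probability at most $e^{-x}$.*

*Proof.* For $0<\lambda<1$,
$$\log\mathbb Ee^{\pm\lambda\langle Z,Z'\rangle}\le\log\mathbb Ee^{\lambda^2\|Z\|^2/2}\le-\tfrac k2\log(1-\lambda^2)\le\frac{k\lambda^2}{2(1-\lambda)} .$$
This is the sub-gamma condition with variance factor $k$ and scale 1. It gives the stated tail (Boucheron et al., 2013, Sec. 2.4). ∎

***Proof of Theorem 3.*** Given the means, $X$ and $X'$ are independent Gaussian vectors with covariances $\preceq I$.

(i) On an interval that straddles no change-point, both are centred. A union of $r$ bands has at most $rK$ indices, and there are at most $N_K^r$ such unions. By Lemma 1, some interval of this kind is flagged with probability at most
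$$\delta\sum_K\sum_{r\ge1}N_K^r(2N_K)^{-2r}\le\frac\delta3\sum_K\frac1{N_K}\le\delta .$$
In the last sum, the largest $K$ contributes 1 and the others contribute at most $\sum_{K<p}K/p<2$.

(ii) Write $f=f_l$. Let $K$ be the least power of two with $K\ge M$, and put $r=\min(2s,N_K)$, $x=x_{K,r}$ and $q=q_{K,r}$. Since $K<2M$ and $N_K\le2p/M$,
$$x\le\Lambda,\qquad q\le\sqrt{8sM\Lambda}+\Lambda .$$

Choose a union $W$ of $r$ bands that contains $W(\theta_i)$ for every active frequency $i$ of $f$. It does not depend on the noise. The energy of $V^\top f$ outside $W$ is at most $\|RU^\top f\|^2$. This vanishes if $M=p$. Otherwise, Hypothesis 3 and (4) give
$$\mathbb E\|RU^\top f\|^2\le\frac{\kappa\|f\|^2}{p}\|R\|_F^2\le\frac{4\kappa m}{K}\|f\|^2\le\frac\delta4\|f\|^2 .$$
By Markov's inequality, with probability at least $1-\delta/2$ the set $W$ carries at least half the energy of $f$. Condition on such an $f$.

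The restrictions of $X$ and $X'$ to $W$ are $g+Z$ and $g+Z'$, with $Z,Z'$ as in Lemma 1. By (2),
$$\|g\|^2\ge\frac{h\|f\|^2}{4\sigma^2}\ge8q .$$
The variable $\langle g,Z+Z'\rangle$ is centred Gaussian with variance at most $2\|g\|^2$. So, except with probability $2e^{-x}\le\delta/2$, the total score of $W$ is at least
$$\|g\|^2-2\|g\|\sqrt x-q\ \ge\ \tfrac12\|g\|^2-2x-q\ \ge\ 3q-2x\ >\ q .$$
The interval is then flagged.

(iii) Work on the events of (i) and (ii). By Step 4, some kept interval of length at most $4h$ meets $(\tau_l-2h,\tau_l+2h]$. It lies in $(\tau_l-6h,\tau_l+6h]$, so $\tau_l$ is the only change-point it can straddle. By (i) it does straddle $\tau_l$, which puts its midpoint within $2h$ of $\tau_l$. It is unique because kept intervals are disjoint. ∎

### A.3 Lower bounds

***Combs.*** Let $L_k$ be the Laplacian of the path on $k$ nodes. The matrix $L_m$ has eigenvalues $\nu_a=2-2\cos(\pi a/m)$ for $0\le a<m$. Its unit eigenvectors $\psi_a$ have entries bounded by $\sqrt{2/m}$, and they sum to zero for $a\ge1$.

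Let $(\lambda^a_k,\phi^a_k)$, $0\le k<n$, be the eigenvalues in increasing order and the unit eigenvectors of $L_n+\nu_ae_1e_1^\top$. Subtracting two eigenvalue equations gives
$$(\lambda_k^a-\lambda_{k'}^{a'})\,\langle\phi_k^a,\phi_{k'}^{a'}\rangle=(\nu_a-\nu_{a'})\,\phi_k^a(1)\,\phi_{k'}^{a'}(1).\tag{5}$$
These matrices are irreducible and tridiagonal, so their spectra are simple and $\phi^a_k(1)\ne0$. By (5), all $p$ numbers $\lambda_k^a$ are distinct.

The comb Laplacian is $S'=I_m\otimes L_n+L_m\otimes e_1e_1^\top$. Its eigenpairs are $(\lambda_k^a,\psi_a\otimes\phi_k^a)$. Reordering the spine by a permutation $\omega$ gives a Laplacian $S_\omega$ with eigenvectors $(\psi_a\circ\omega)\otimes\phi_k^a$. The difference $S_\omega-S'$ is supported on the $m$ spine nodes, so its rank is at most $m$.

**Lemma 2.** *Let $\omega$ be uniform and $a,a'\ge1$. Then $\zeta_{aa'}=\langle\psi_a\circ\omega,\psi_{a'}\rangle$ satisfies $\mathbb E\zeta_{aa'}^2=1/(m-1)$, and $\mathbb Ee^{\lambda\zeta_{aa'}}\le e^{8\lambda^2/m}$ for all real $\lambda$.*

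*Proof.* Both vectors have zero sum and unit norm. Expanding gives mean 0 and second moment $\frac1m+\frac1{m(m-1)}$.

For the exponential bound we follow Maurey (1979). A transposition changes $\zeta_{aa'}$ by at most $8/m$. Reveal $\omega(1),\omega(2),\dots$ in turn. The completions of two possible values of $\omega(t)$ are matched by a transposition. So each of the $m$ martingale increments lies, conditionally, in an interval of length $8/m$. Apply Hoeffding's lemma to each increment. ∎

***Proof of Theorem 4.*** The normalized difference between the two half-sample sums is sufficient. Its law is $\mathcal N(0,I)$ under the null and $\mathcal N(g,I)$ under the alternative, where $g=\sqrt Tf/(2\sigma)$ has norm $\rho$.

We draw $S$ at random from the family. It suffices to show that the resulting mixture is within total variation $1/2$ of the null. For any event $A$ concerning $(S,f)$, the standard second-moment bound gives
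$$\mathrm{TV}\le\mathbb P(A^c)+\tfrac12\sqrt{\mathbb Ee^{\langle g,g'\rangle}-1},\tag{6}$$
where $g,g'$ are independent draws conditioned on $A$.

(a) If $\rho^2\le\log p$, take $S=S'$ and let $A$ be the sure event. Then $\mathbb Ee^{\langle g,g'\rangle}-1=(\cosh\rho^2-1)/p\le1$, as required.

Otherwise $8\rho^4/m\le\log(1+n/4)$. Take $S=S_\omega$ with $\omega$ uniform. Then $g=\pm\rho\,(\psi_a\circ\omega)\otimes\phi_k^a$ with $(a,k)$ uniform. Let $A=\{a\ne0\}$, so that $\mathbb P(A^c)=1/m\le1/4$.

Condition on the signs and indices of $g$ and $g'$, and put $y=\langle\phi_k^a,\phi_{k'}^{a'}\rangle^2\in[0,1]$. By Lemma 2 and convexity, the conditional expectation of $e^{\langle g,g'\rangle}$ is at most
$$e^{8\rho^4y/m}\le1+y\,(e^{8\rho^4/m}-1)\le1+\frac{yn}4 .$$
The average of $y$ over $k'$ is $1/n$. So (6) gives $\mathrm{TV}\le\frac14+\frac14$.

(b) Let $D=\operatorname{diag}(1,\dots,m)$. Let $Q\in\mathbb R^{p\times m}$ stack $n$ independent Haar orthogonal $m\times m$ matrices $Q_1,\dots,Q_n$. Define
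$$S'=\operatorname{diag}(1,\dots,n)\otimes I_m+\varepsilon^2I_n\otimes D,\qquad S=S'+\varepsilon\,QDQ^\top .$$
The difference has rank $m$, and $S'$ has distinct eigenvalues for small $\varepsilon>0$.

At $\varepsilon=0$, the eigenspaces are the $n$ coordinate blocks. The first-order term of $S$, compressed to block $k$, is $Q_kDQ_k^\top$, whose spectrum is simple. By degenerate perturbation theory (Kato, 1976, Ch. II), as $\varepsilon\to0$ the eigenvectors of $S$ converge, up to sign, to the columns of the $Q_k$ placed in their blocks. By dominated convergence, the mixtures converge in total variation. It is therefore enough to prove $\mathrm{TV}<1/2$ in the limit.

Let $A$ be the event that the $s$ frequencies lie in different blocks. Then $\mathbb P(A^c)\le s^2/(2n)\le1/8$. Given $A$, the vector $g$ occupies a uniform set of $s$ blocks. In each of them it has an independent uniform direction and squared norm $\lambda=\rho^2/s$.

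For independent uniform unit vectors $o,o'\in\mathbb R^m$,
$$\mathbb Ee^{\lambda\langle o,o'\rangle}\le e^{\min\{\lambda,\ \lambda^2/(2m)\}}\le e^{\Lambda_0}.$$
The number $H$ of blocks shared by $g$ and $g'$ is hypergeometric. Its exponential moments are at most those of $\mathrm{Bin}(s,s/n)$ (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb Ee^{\langle g,g'\rangle}\le\mathbb Ee^{\Lambda_0H}\le\exp\!\Big(\frac{s^2}n(e^{\Lambda_0}-1)\Big)=e^{1/4}.$$
By (6), $\mathrm{TV}\le\frac18+\frac12\sqrt{e^{1/4}-1}<0.4$. ∎

***Proof of Proposition 1.*** Let $A$ be the adjacency matrix of the weighted path on the first $q$ nodes. For $1\le t\le q-1$ with $t\equiv q-1\pmod2$, put
$$b_t=e_{t+1}-\beta^{-1}e_{t+3}+\beta^{-2}e_{t+5}-\cdots,$$
where the sum ends at $e_q$. Then $Ab_t=\beta^te_t$ exactly, and $Ae_t=\beta^tb_t+O(\beta^{t-1})$. Hence
$$A(e_t\pm b_t)=\pm\beta^t(e_t\pm b_t)+O(\beta^{t-1}).$$

So $A$ has an eigenvalue within $O(\beta^{t-1})$ of each such $\pm\beta^t$. Together with the eigenvalue 0 when $q$ is odd, these are all $q$ eigenvalues. The one near $\pm\beta^t$ is at distance of order $\beta^t$ from the others. Its eigenvector therefore converges, up to sign, to $e_t^\pm=(e_t\pm e_{t+1})/\sqrt2$.

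For $S'$ we have $q=p$ and $t$ even. For $S$ we have $q=p-1$ and $t$ odd. For odd $t$ with $3\le t\le p-2$, each of $e_t^\pm$ has squared inner product $1/4$ with each of $e_{t-1}^+$, $e_{t+1}^+$, $e_{t-1}^-$ and $e_{t+1}^-$. The first two correspond to positive working eigenvalues and the last two to negative ones. ∎

***Proof of Proposition 2.*** We bound the two factors of each comb overlap from below.

*The factor along the $m$ paths.* Let $\mathcal K$ be the set of integers in $[n/3,\,2n/3-1]$, so that $|\mathcal K|\ge n/6$. Rank-one interlacing gives $\lambda_k^0\le\lambda_k^a\le\lambda_{k+1}^0$, where $\lambda^0_k=2-2\cos(\pi k/n)$. Hence, for $k,k'\in\mathcal K$,
$$\lambda_k^a\in[1,3],\qquad|\lambda_k^a-\lambda_{k'}^{a'}|\le\frac{2\pi(|k-k'|+1)}n .$$

Write $\phi=\phi_k^a$ and $\lambda=\lambda_k^a$. The first row of the eigenvalue equation gives $|\phi(2)|=|1+\nu_a-\lambda|\,|\phi(1)|\le4|\phi(1)|$. The inner rows show that
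$$\phi(t)^2+\phi(t+1)^2-(2-\lambda)\phi(t)\phi(t+1)$$
does not depend on $t$. This quantity lies between $\frac12$ and $\frac32$ times $\phi(t)^2+\phi(t+1)^2$. Thus $\phi(t)^2\le51\,\phi(1)^2$ for all $t$, and $\phi(1)^2\ge1/(51n)$.

Restrict to $1\le a\le m/3$ and $m/2\le a'<m$, so that $\nu_{a'}-\nu_a\ge1$. Then (5) gives
$$|\langle\phi_k^a,\phi_{k'}^{a'}\rangle|\ge\frac1{102\pi\,(|k-k'|+1)}\qquad(k,k'\in\mathcal K).\tag{7}$$

*The factor along the spine.* There are at least $m^2/15$ such pairs $(a,a')$. Lemma 2 gives $\mathbb E\zeta_{aa'}^4\le C/m^2$. By the Paley–Zygmund inequality, $\zeta_{aa'}^2\ge1/(2m)$ with probability at least an absolute $c_0>0$.

Fix an $\omega$ for which at least $c_0m^2/15$ pairs satisfy this inequality, and put $c_1=c_0/30$. Then at least $c_1m$ values of $a$ have at least $c_1m$ such partners $a'$. Call a true eigenvector *good* if it has such an $a$ and $k\in\mathcal K$. At least $c_1p/6$ eigenvectors are good.

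*Combining the factors.* The working coefficients of the true eigenvector $(a,k)$ are $\zeta_{aa'}\langle\phi_k^a,\phi_{k'}^{a'}\rangle$. Sum (7) over the partners $a'$ and over $k'\in\mathcal K$. This shows that every good eigenvector has $\ell_1$ norm at least $c\sqrt m\log n$.

Now let $m\le K\le c_1p/18$ and $H=\lceil2K/(c_1m)\rceil$. Then $H\le3K/(c_1m)\le|\mathcal K|$, so at least $H$ indices $k'\in\mathcal K$ satisfy $|k-k'|<H$. A good eigenvector thus has at least $c_1mH\ge2K$ coefficients whose squares are at least $(102\pi H)^{-2}/(2m)$. Removing any $K$ coefficients leaves at least $K$ of these, so
$$\operatorname{tail}_K\ge\frac{K}{2m(102\pi H)^2}\ge\frac{cm}K .$$
Averaging over all eigenvectors proves both claims. ∎
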